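\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textbf{The Polynomial-Time Precision of Entropy-Regularized Control\\ through Interval Abstractions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{\textit{abstract:}} Interval abstractions give formal upper bounds on the sum of a control cost and the KL divergence to uniform of a system's trajectories. The existing method for minimizing these bounds uses deterministic policies and enumerates exponentially many vertices. We allow randomized policies, which the objective generally requires, and determine how closely the best bound can be approached in polynomial time. Consider Lipschitz transition densities on $[0,1]^d$, a uniform grid with $N$ cells per axis, and $m$ actions. Linear programming yields a policy and a certificate within
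\[
O\big(\sqrt{\min\{m,N^d\}}\;N^{-d-1}\big)
\]
per time step of the best bound. This order is optimal when the Lipschitz constant is at least $8$ and $m$ grows as a fixed positive power of $N$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bound holds even for algorithms that return a policy without a certificate. For densities bounded below by $1/4$, the optimal order is smaller by a factor $N$. The upper bound rests on a rounding inequality for the entropy of mixtures, and the lower bound on an embedding of discrepancy minimization into Lipschitz systems.

\section{Introduction}

A controller for surveillance or exploration should keep its trajectories hard to predict. For a finite Markov decision process (MDP) with known transitions, trajectory entropy can be maximized by convex optimization over randomized policies~\cite{Savas}. For a continuous-state system, one can pass to an interval MDP (IMDP)~\cite{Givan}, in which an adversary selects the transition probabilities from intervals.

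Van Zutphen, Delimpaltadakis and Antunes~\cite{ZDA} showed how to make this passage sound for entropy objectives. Their robust dynamic program, with either a global or a local correction, bounds the expected cost plus the KL divergence to uniform of the continuous system. Their synthesis method has two limitations. It selects a single action in each cell, which can lose $\log m$ nats per step at every resolution (Section~\ref{sec:examples}). Moreover, each update maximizes a convex function over a polytope. They solve this by vertex enumeration for $N\le4$, and use an uncertified numerical solution on finer grids.

The direction of the optimization matters here. Maximizing entropy over probability intervals is a convex problem~\cite{Biondi,Predictable}, whereas minimizing it over a polytope is NP-hard in general~\cite{KSS}. Under a randomized policy, the adversary minimizes the entropy of a mixture with one interval-constrained component per action. For uniform mixtures and intervals $[0,1]$ or $\{0\}$, this is minimum entropy set cover~\cite{HK}, whose additive approximation threshold is one nat~\cite{CFJ}. Instance-dependent extensions to polymatroids appear in~\cite{BI}. These errors do not vanish as the intervals shrink. General duality-gap estimates for separable problems~\cite{AE,UB} give an error $O(m\omega)$ for intervals of width $\omega$. Recent work on entropy objectives for state distributions~\cite{AGNS} and on the asymptotic optimality of uncertain MDP abstractions~\cite{GL} concerns different problems.

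We show that the error can be reduced to $O(\sqrt m\,\omega)$, and also to $O(\sqrt\omega)$ whatever the number of actions. This holds for both corrections of~\cite{ZDA} and for arbitrary stage costs. On a grid it gives the rate in the abstract. We then prove that this rate cannot be improved by more than a constant factor, under the conditions stated there. The hard instances are exact abstractions of explicit systems with a fixed Lipschitz constant. Both results measure the distance to the best bound available from the abstraction, which is separate from the discretization error of that bound.

The lower bound follows Charikar, Newman and Nikolov~\cite{CNN} in amplifying a set-splitting gap into a square-root discrepancy gap. The rounding argument spreads out a fractional solution before sampling from it, an idea also used for min-sum set cover~\cite{BBFT}.

Section~\ref{sec:prelim} defines the robust bound for randomized policies. Section~\ref{sec:upper} develops the algorithm, and Section~\ref{sec:lower} states the matching lower bound. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conc}. The longer proofs are in the appendix.

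\section{Markov decision processes and entropy}\label{sec:prelim}

Logarithms are natural, $0\log0=0$, and $\mathbb P^m$ is the set of probability vectors of length $m$.

\subsection{Systems and interval abstractions}

The system has state space $\mathcal X=[0,1]^d$, horizon $K$, actions $u\in\{1,\dots,m\}$, initial density $q_0$, transition densities $q^u(x,x')$, and stage cost $g(x,u)$.

\begin{assumption}\label{ass}
The densities $q_0$ and $q^u$ are $L$-Lipschitz in each scalar coordinate of their arguments, and $g$ is continuous.
\end{assumption}

Divide $\mathcal X$ into $N^d$ equal cubes $\mathcal X_i$, $i\in X$. Put $\pi_j=\int_{\mathcal X_j}q_0$ and $\overline g(i,u)=\max_{x\in\mathcal X_i}g(x,u)$. Let $\underline P_{ij}(u)$ and $\overline P_{ij}(u)$ be the minimum and maximum of $\int_{\mathcal X_j}q^u(x,x')\,\mathrm dx'$ over $x\in\mathcal X_i$. The abstraction has ambiguity sets
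\[
\mathbb P_i(u)=\{p\in\mathbb P^{|X|}:\ \underline P_{ij}(u)\le p_j\le\overline P_{ij}(u)\text{ for all }j\}.
\]
In statements about running time, the abstraction is the input and is given by explicit tables of rational numbers.

\subsection{Entropy bounds for randomized policies}

A policy $\mu$ draws its action at time $k$ in cell $i$ from $\mu_k(i)\in\mathbb P^m$, using fresh randomness. Its objective is $J^\mu+\KL(T^\mu\|U)$. Here $J^\mu$ is the expected total stage cost, $T^\mu$ is the density of $(x_0,\dots,x_K)$, and $U$ is uniform. For $C\ge0$ define
\begin{align}
\Phi^C(p,V)&=\sum_{j\in X}f_j(p_j),\qquad f_j(z)=z\log\big(|X|(z+C)\big)+V(j)z,\label{eq:Phi}\\
F_i(\alpha,V)&=\sum_u\alpha_u\overline g(i,u)+\max_{p_u\in\mathbb P_i(u),\ u=1,\dots,m}\Phi^C\Big(\sum_u\alpha_up_u,V\Big).\label{eq:F}
\end{align}
The globally corrected method of~\cite{ZDA} uses $C=0$. The locally corrected method uses $C=C_{\rm loc}:=\frac12dLN^{-d-1}$. In both cases,
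\begin{equation}\label{eq:curv}
\frac1{z+C}\le f_j''(z)=\frac{z+2C}{(z+C)^2}\le\frac1z\qquad(z>0).
\end{equation}
In particular, $F_i$ is convex in $\alpha$. The \emph{robust bound} of a policy is
\[
B(\mu)=\Phi^C(\pi,V_0^\mu),\qquad V^\mu_K=0,\qquad V_k^\mu(i)=F_i(\mu_k(i),V^\mu_{k+1}).
\]
Its minimum is $B^*=\Phi^C(\pi,V_0^*)$, where $V_K^*=0$ and $V_k^*(i)=\min_\alpha F_i(\alpha,V_{k+1}^*)$. Restricting $\alpha$ to unit vectors recovers the recursions of~\cite{ZDA}. Their guarantees extend to mixtures.

\begin{lemma}[Soundness]\label{lem:sound}
Under Assumption~\ref{ass}, every policy satisfies $J^\mu+\KL(T^\mu\|U)\le B(\mu)+\varepsilon_N$. Here $\varepsilon_N=0$ if $C=C_{\rm loc}$, and $\varepsilon_N=\log\big(1+(K+1)dL(1+dL/2)^K/N\big)$ if $C=0$.
\end{lemma}

\textit{Proof:} See Appendix~\ref{apx:sound}.\qed

\section{Computing Formal Entropy Bounds}\label{sec:upper}

Write $w_{ij}(u)=\overline P_{ij}(u)-\underline P_{ij}(u)$. The error will depend on the largest width, the largest mass left to the adversary, and the largest relative width:
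\[
\omega=\max_{i,j,u}w_{ij}(u),\qquad r=\max_{i,u}\Big(1-\sum_j\underline P_{ij}(u)\Big),\qquad \kappa=\max_{i,j,u}\frac{w_{ij}(u)}{\overline P_{ij}(u)},
\]
with $0/0=0$. All three are at most one. Set
\begin{equation}\label{eq:Delta}
\Delta=\kappa\Big(\omega+\sqrt{2\omega\min\{r,m\omega\}}\Big).
\end{equation}

\subsection{Bound construction}

Fix a state $i$, a vector $V$, and a tolerance $\tau\in(0,1]$. For each $j$, choose a finite set $\mathcal A_j$ of rational pairs such that
\begin{equation}\label{eq:tangent}
f_j(z)-\tau/|X|\le\max_{(s,c)\in\mathcal A_j}(sz-c)\le f_j(z)\qquad(0\le z\le1).
\end{equation}
By~\eqref{eq:curv}, the tangent at $z_0$ has error at most $z\log(z/z_0)-z+z_0\le z_0-z$ at $z\le z_0$. Thus $O(|X|/\tau)$ equally spaced tangents, slightly lowered and rounded, suffice. For $\alpha\in\mathbb P^m$ and $\beta\in\mathbb R^m$ define
\begin{equation}\label{eq:R}
R_i(\alpha,\beta)=\sum_u\big(\alpha_u\overline g(i,u)+\beta_u\big)+\sum_j\max_{(s,c)\in\mathcal A_j}\Big\{-c+\sum_u\ \max_{p\in\{\underline P_{ij}(u),\overline P_{ij}(u)\}}p\,(\alpha_us-\beta_u)\Big\}.
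\end{equation}
With one auxiliary variable for each maximum, minimizing $R_i$ jointly over $(\alpha,\beta)$ is a linear program of polynomial size.

In its dual, the adversary chooses random transition probabilities that sum to one only in expectation. The next lemma bounds what the adversary gains from this freedom.

\begin{lemma}[Entropy Rounding]\label{lem:round}
Let $\kappa,\omega,r>0$ and $\alpha\in\mathbb P^m$. For $j$ in a finite set, let $\phi_j:[0,\infty)\to\mathbb R$ be continuous and convex, with $\phi_j(0)=0$ and $\phi_j(z)/z\to\infty$ as $z\to\infty$. Suppose that $\kappa z\log z-\phi_j(z)$ is convex. Let $Y_{uj}$ be finitely valued random variables with
\[
0\le Y_{uj}\le w_{uj}\le\omega,\qquad r_u:=\sum_j\E Y_{uj}\le r.
\]
Then there are numbers $y_{uj}\in[0,w_{uj}]$ with $\sum_jy_{uj}=r_u$ for every $u$, such that
\[
\sum_j\phi_j\Big(\sum_u\alpha_uy_{uj}\Big)\ge\sum_j\E\,\phi_j\Big(\sum_u\alpha_uY_{uj}\Big)-\kappa\big(\omega+\sqrt{2r\omega}\big).
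\]
\end{lemma}

\textit{Proof:} See Appendix~\ref{apx:round}.\qed

The loss does not depend on the slopes of the $\phi_j$. This is needed because $z\log z$ has unbounded slope at zero, and because the values $V(j)$ may grow with the horizon.

\begin{lemma}[Relaxation Gap]\label{lem:gap}
For every $\alpha\in\mathbb P^m$,
\[
F_i(\alpha,V)-\tau\le\min_\beta R_i(\alpha,\beta)\le F_i(\alpha,V)+\Delta.
\]
\end{lemma}

\textit{Proof:} See Appendix~\ref{apx:gap}.\qed

\subsection{Considerations and algorithms}

Algorithm~\ref{alg} replaces each robust update by the linear program. The algorithm is deterministic, since rounding is used only in its analysis.

\begin{algorithm}[ht]
\caption{Computing a randomized policy and its certificate}\label{alg}
Input: the abstraction, $C$, $K$, $\tau$.

$\widehat V_K\Leftarrow0$.

\textbf{for} $k=K-1,\dots,0$ and $i\in X$ \textbf{do}

\hspace{5mm}Form~\eqref{eq:R} with $V=\widehat V_{k+1}$, and find a minimizer $(\alpha,\beta)$.

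\hspace{5mm}$\mu_k(i)\Leftarrow\alpha$.

\hspace{5mm}$\widehat V_k(i)\Leftarrow R_i(\alpha,\beta)+\tau$, rounded up to a multiple of $\tau$.

\textbf{end}

Return $\mu$ and a rational $\widehat B$ with $0\le\widehat B-\Phi^C(\pi,\widehat V_0)\le\tau$.
\end{algorithm}

\begin{theorem}[Polynomial-Time Synthesis]\label{thm:alg}
For every IMDP with nonempty ambiguity sets and every $C\ge0$, Algorithm~\ref{alg} returns $\mu$ and $\widehat B$ with
\[
B^*\le B(\mu)\le\widehat B\le B^*+K(\Delta+3\tau).
\]
For rational data, its running time is polynomial in the input length, $K$, and $1/\tau$.
\end{theorem}

\textit{Proof:} Lemma~\ref{lem:gap} gives
\[
F_i(\mu_k(i),\widehat V_{k+1})\le\widehat V_k(i)\le\min_\alpha F_i(\alpha,\widehat V_{k+1})+\Delta+2\tau.
\]
The map $V\mapsto F_i(\alpha,V)$ is monotone and commutes with adding a constant. Induction yields $V_k^\mu\le\widehat V_k\le V_k^*+(K-k)(\Delta+2\tau)$, and the final evaluation adds at most $\tau$. Rounding to multiples of $\tau$ keeps the bit length of all $K|X|$ linear programs polynomial.\qed

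For grid abstractions, the relevant scale is
\[
\eta(N,m)=\sqrt{\min\{m,N^d\}}\;N^{-d-1}.
\]

\begin{theorem}[Precision on a Grid]\label{thm:grid}
Let Assumption~\ref{ass} hold and $C\in\{0,C_{\rm loc}\}$.
\begin{enumerate}
\item[(i)] We have $\Delta\le3dL\,\eta(N,m)$. If all $q^u\ge q_{\min}>0$, then also $\Delta\le3(dL)^2q_{\min}^{-1}\,\eta(N,m)/N$.
\item[(ii)] Fix the system and let $N\to\infty$ and $\tau\to0$. Then $\widehat B+\varepsilon_N$ and $J^\mu+\KL(T^\mu\|U)$ both converge to the infimum of the objective over all randomized, history-dependent controllers of the continuous system.
\end{enumerate}
\end{theorem}

\textit{Proof:} As $x$ ranges over a cell, $q^u(x,x')$ varies by at most $dL/N$. Hence $\omega\le dLN^{-d-1}$. Also $r\le N^d\omega$. If $q^u\ge q_{\min}$, then $\kappa\le dL/(q_{\min}N)$. Substitution in~\eqref{eq:Delta} proves (i). For (ii), see Appendix~\ref{apx:conv}.\qed

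Choosing $\tau=N^{-d-2}$ gives a polynomial-time method with error $O(K\eta)$, or $O(K\eta/N)$ for densities bounded away from zero. When only a bounded number of actions may be mixed, any inverse-polynomial error is attainable. The case $s=1$ below is the policy class of~\cite{ZDA}.

\begin{proposition}[Bounded Mixtures]\label{prop:few}
Fix $s$, and restrict policies to mix at most $s$ actions at each state and time. A policy and a certificate within $K\tau$ of the best robust bound in this class can be computed in time polynomial in the input length, $K$, $\max|\overline g|$, and $1/\tau$.
\end{proposition}

\textit{Proof:} Let $1/h$ be an integer. In each update, enumerate all $\alpha\in\mathbb P^m$ with at most $s$ nonzero entries, all multiples of $h$. For the actions used, restrict $p_{uj}-\underline P_{ij}(u)$ to multiples of $h$ in $[0,w_{ij}(u)]$, and replace normalization by $1-|X|h\le\sum_jp_{uj}\le1$. This separable maximization is solved by the usual knapsack recursion over $j$, which stores $s$ partial sums.

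Every admissible $p_u$ rounds down to a restricted one, and every restricted one can be increased to an admissible one. Both changes are at most $|X|h$ in $\ell_1$. On $[0,1]$, the $f_j$ are $\frac12$-H\"older with polynomially bounded constants. An inverse-polynomial $h$ therefore determines each update within $\tau/8$. Add this margin to the computed value and argue as in Theorem~\ref{thm:alg}.\qed

\section{Limits of Formal Entropy-Regularized Control}\label{sec:lower}

Let $\mathcal C_0$ be the class of systems satisfying Assumption~\ref{ass} with $|g|\le1$. Let $\mathcal C_1$ be the subclass in which all $q^u\ge1/4$. Section~\ref{sec:upper} achieves error $O(K\eta N^{-\ell})$ on $\mathcal C_\ell$. This order is optimal as soon as the number of actions grows as a power of $N$.

\begin{theorem}[Matching Lower Bound]\label{thm:hard}
For every $d\ge1$ and rational $L\ge8$, there is $c=c(d,L)>0$ with the following property. Fix $K\ge1$, a rational $a>0$, $\ell\in\{0,1\}$, and either correction $C\in\{0,C_{\rm loc}\}$. Suppose that a deterministic polynomial-time algorithm performs one of the following tasks on all rational abstractions of systems in $\mathcal C_\ell$ with $m=\lceil N^a\rceil$ actions:
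\begin{enumerate}
\item[(i)] it returns a number $\widehat B$ with $|\widehat B-B^*|\le cK\eta(N,m)N^{-\ell}$;
\item[(ii)] it returns a policy $\mu$ with $B(\mu)\le B^*+cK\eta(N,m)N^{-\ell}$.
\end{enumerate}
Then $\mathrm{NP}\subseteq\mathrm{BPP}$. If $a>2d$, then $\mathrm P=\mathrm{NP}$.
\end{theorem}

\textit{Proof:} See Appendix~\ref{apx:hard}.\qed

In the construction, each action offers the adversary a capacity in each of $n$ designated cells, and half of the total capacity must be filled. The adversary would like all actions to use the same half of the cells. This is possible exactly when one balanced signing of the cells is orthogonal to every capacity vector. If every signing has average discrepancy of order $\sqrt n$, a uniform mixture of actions forces additional entropy of order $\kappa\omega\sqrt n$. For task (ii), we add a slightly cheaper action that forces none. The weight that a good policy gives to this action reveals which case holds.

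\begin{remark}
Some growth of $m$ is necessary in Theorem~\ref{thm:hard}, by Proposition~\ref{prop:few}. The theorem concerns the robust bound $B$, which is the quantity minimized in~\cite{ZDA}. It makes no hardness claim about evaluating the entropy of a known continuous system by other means.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{The loss from deterministic policies}

Let $d=1$, $q_0=1$, and $g=0$. Let $q^u(x,\cdot)$ be the symmetric triangular density on $[(u-1)/m,u/m]$, independently of $x$. Each of these densities has KL divergence $\log(2m)-\frac12$ to uniform. By the chain rule, every deterministic controller has objective $K(\log(2m)-\frac12)$, even if it observes the whole continuous history. Drawing actions uniformly gives $K(\log2-\frac12)$. No refinement of the grid recovers the difference $K\log m$.

\subsection{A gap in the relaxation}

Take an IMDP with three cells, three actions, $C=0$, and zero costs and continuation values. Action $u$ allows any distribution on the two cells other than $u$. Under the uniform mixture, the adversary's vertices give $(\frac13,\frac13,\frac13)$ or a permutation of $(\frac23,\frac13,0)$. Thus $F_i=\frac23\log2$. In the dual of the relaxation, each cell may receive the full mass of both its actions with probability $\frac12$, and nothing otherwise. The relaxation therefore has value at least $\log2-\tau$.

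\subsection{Gaussian Markov chains}

The clipped Gaussian chain studied in~\cite{ZDA} has $d=2$, one action, and a smooth positive density. With $\tau=N^{-4}$, Algorithm~\ref{alg} certifies either upper bound of that paper to within $O(KN^{-4})$, in polynomial time and for every $N$.

\section{Conclusions and Discussion}\label{sec:conc}

The synthesis method of~\cite{ZDA} can be extended to randomized policies and run in polynomial time, with sound certificates that converge to the continuous optimum. Under the hypotheses of Theorem~\ref{thm:hard}, and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time error per step has order $\sqrt{\min\{m,N^d\}}\,N^{-d-1-\ell}$. With at least as many actions as cells, this is $N^{-1-d/2}$ in general and $N^{-2-d/2}$ for densities at least $1/4$. We have not determined the best constants, or the attainable precision when $m$ is unbounded but grows more slowly than every power of $N$.

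\appendix
\part*{Appendix}

\section{Soundness (Lemma~\ref{lem:sound})}\label{apx:sound}

We adapt the arguments of~\cite{ZDA}. On a cube of side $1/N$ in $\mathbb R^n$, a function that is $L'$-Lipschitz in each coordinate exceeds its mean by at most $nL'/(2N)$. Suppose that a density $h$ on $[0,1]^n$ has this regularity on each grid cell, and has cell masses $p_t$. Then
\begin{equation}\label{eq:cell}
\int h\log h\le\sum_tp_t\log\Big(N^np_t+\frac{nL'}{2N}\Big)\le\sum_tp_t\log(N^np_t)+\log\Big(1+\frac{nL'}{2N}\Big),
\end{equation}
where the second step is Jensen's inequality.

Let $C=C_{\rm loc}$. Every mixture $q^\alpha=\sum_u\alpha_uq^u$ is $L$-Lipschitz in each coordinate. The first inequality in~\eqref{eq:cell} bounds the divergence of $q^\alpha(x,\cdot)$ by $\Phi^C(p,0)$, where $p$ is its vector of cell masses. For $x\in\mathcal X_i$, this vector is an admissible mixture in~\eqref{eq:F}. The chain rule and backward induction bound the continuous cost-to-go on $\mathcal X_i$ by $V_k^\mu(i)$. Applying~\eqref{eq:cell} to $q_0$ finishes this case.

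Let $C=0$, and let $i_k$ be the cell of $x_k$. The cell process need not be Markov, so we condition on its whole history. Given $i_0,\dots,i_k$, the action is independent of $x_k$. Since the ambiguity sets are convex, the conditional law of $i_{k+1}$ is an admissible mixture for $\mu_k(i_k)$. The chain rule and backward induction bound $J^\mu$ plus the discrete trajectory divergence by $B(\mu)$.

All the densities $q_0,q^u$ are at most $1+dL/2$. On each trajectory cell, $T^\mu$ is therefore Lipschitz in each coordinate with $L'=2L(1+dL/2)^K$. Apply~\eqref{eq:cell} with $n=(K+1)d$.\qed

\section{Entropy rounding (Lemma~\ref{lem:round})}\label{apx:round}

Dividing by $\kappa$, we may assume $\kappa=1$. We give the indices $j$ independent random scores, and let every action fill them in decreasing order of score.

\subsection{The scores}

The conjugate $\phi_j^*(s)=\sup_{z\ge0}\{sz-\phi_j(z)\}$ is finite, continuous, nonnegative, and nondecreasing. The function $z\log z-\phi_j(z)$ is convex and vanishes at zero. Hence
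\begin{equation}\label{eq:scale}
\phi_j(hz)\ge h\phi_j(z)+hz\log h\qquad(0<h\le1).
\end{equation}
Substituting $hz$ for $z$ in the supremum gives
\begin{equation}\label{eq:conj}
\phi_j^*(s+\log h)\le h\,\phi_j^*(s).
\end{equation}
Put $Z_j=\sum_u\alpha_uY_{uj}$ and fix $\epsilon>0$. By biconjugation, there are real-valued functions $\zeta_j$ of $Z_j$ such that
\begin{equation}\label{eq:slopes}
\sum_j\E[\zeta_jZ_j-\phi_j^*(\zeta_j)]\ge\sum_j\E\phi_j(Z_j)-\epsilon.
\end{equation}
Each $\zeta_j$ takes finitely many values. For $\sigma\in(0,1)$ let
\[
h(t)=\min\Big\{1,\Big(\frac{1-\sigma}t\Big)^{1/\sigma}\Big\}\quad(t>0),\qquad\text{so that}\quad\int_0^\infty h(t)\,\mathrm dt=1.
\]
Define
\[
\Gamma_j(\theta)=\E\int_0^\infty\one\{\zeta_j+\log h(t)>\theta\}\,\mathrm dt=(1-\sigma)\,\E\big[e^{\sigma(\zeta_j-\theta)}\one\{\zeta_j>\theta\}\big]
\]
and $x_j(\theta)=\min\{1,\Gamma_j(\theta)\}$. The function $x_j$ is nonincreasing and right-continuous. It equals one for all sufficiently negative $\theta$ and zero for all sufficiently large $\theta$. We can thus choose independent bounded scores $S_j$ with $\Prob(S_j>\theta)=x_j(\theta)$.

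Outside finitely many points, either $x_j=1$ locally or $x_j'=-\sigma x_j$. In both cases,
\begin{equation}\label{eq:logistic}
-x_j'\ge\sigma x_j(1-x_j).
\end{equation}
The strict superlevel sets of $\phi_j^*$ are open upper half-lines or the whole line. Integrating $x_j\le\Gamma_j$ over these sets and using~\eqref{eq:conj}, we obtain
\begin{equation}\label{eq:cost}
\E\phi_j^*(S_j)\le\E\int_0^\infty\phi_j^*(\zeta_j+\log h(t))\,\mathrm dt\le\E\phi_j^*(\zeta_j).
\end{equation}

\subsection{The loss for one action}

Fix $u$. Define $y_{uj}$ by filling the capacities $w_{uj}$ in decreasing order of $S_j$, with ties broken by index, until the total is $r_u$. This is possible because $r_u\le\sum_jw_{uj}$. The mass placed at scores above $\theta$ is $\min\{r_u,W_\theta\}$, where
\[
W_\theta=\sum_jw_{uj}\one\{S_j>\theta\}.
\]
Let $\xi$ be an independent uniform variable on $(0,1)$, and put $\zeta_j'=\zeta_j+\log h(\xi)$. Then $\Prob(\zeta_j'>\theta)\le x_j(\theta)$. Consequently,
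\[
H(\theta):=\sum_j\E\big[Y_{uj}\one\{\zeta_j'>\theta\}\big]\le\min\{r_u,\E W_\theta\}.
\]
Considering $W_\theta\ge r_u$ and $W_\theta<r_u$ separately gives
\[
H(\theta)-\min\{r_u,W_\theta\}\le(\E W_\theta-W_\theta)\one\{W_\theta<r_u\}.
\]
The functions $H$ and $\E\min\{r_u,W_\theta\}$ are the tails of two boundedly supported measures of mass $r_u$. The difference of their first moments is the integral of the difference of their tails. Therefore
\begin{equation}\label{eq:moment}
\sum_j\E[Y_{uj}\zeta_j']-\sum_j\E[y_{uj}S_j]\le\int_{\mathbb R}\E\big[(\E W_\theta-W_\theta)\one\{W_\theta<r_u\}\big]\,\mathrm d\theta.
\end{equation}

Let $W_\theta^{(j)}$ be $W_\theta$ without its $j$th term, and put
\[
I_j(\theta)=\Prob\big(W_\theta^{(j)}<r_u\le W_\theta^{(j)}+w_{uj}\big),\qquad Q(\theta)=\Prob(W_\theta<r_u).
\]
By independence, the integrand in~\eqref{eq:moment} equals $\sum_jw_{uj}x_j(1-x_j)I_j$. The function $Q$ is multilinear in the $x_j$, with $\partial Q/\partial x_j=-I_j$ (the Margulis--Russo formula). By~\eqref{eq:logistic}, outside finitely many points,
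\[
\sum_jw_{uj}x_j(1-x_j)I_j\le\frac\omega\sigma\sum_j(-x_j')I_j=\frac\omega\sigma\,Q'.
\]
Since $Q$ is nondecreasing with values in $[0,1]$, the right side of~\eqref{eq:moment} is at most $\omega/\sigma$. Also, $\log v\le v-1$ gives
\[
-\E\log h(\xi)=\frac1\sigma\int_{1-\sigma}^1\log\frac t{1-\sigma}\,\mathrm dt\le\frac\sigma{2(1-\sigma)}.
\]
We conclude that
\begin{equation}\label{eq:action}
\sum_j\E[y_{uj}S_j]\ge\sum_j\E[Y_{uj}\zeta_j]-\frac{r\sigma}{2(1-\sigma)}-\frac\omega\sigma.
\end{equation}

\subsection{Combining the actions}

Choose $\sigma$ so that $\sigma/(1-\sigma)=\sqrt{2\omega/r}$. The loss in~\eqref{eq:action} is then $\omega+\sqrt{2r\omega}$. Apply $\phi_j(z)\ge S_jz-\phi_j^*(S_j)$ at $z=\sum_u\alpha_uy_{uj}$, sum over $j$, and take expectations. Equations~\eqref{eq:action}, \eqref{eq:cost} and~\eqref{eq:slopes} yield
\[
\E\sum_j\phi_j\Big(\sum_u\alpha_uy_{uj}\Big)\ge\sum_j\E\phi_j(Z_j)-\omega-\sqrt{2r\omega}-\epsilon.
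\]
Every realization of $y$ is feasible. The maximum over the compact set of feasible arrays therefore satisfies this bound for every $\epsilon>0$.\qed

\section{Relaxation gap (Lemma~\ref{lem:gap})}\label{apx:gap}

We omit the stage cost, which is common to $F_i$ and $R_i$. Take admissible vectors $p_u$, and let $(s_j,c_j)\in\mathcal A_j$ be a best affine minorant at $\sum_u\alpha_up_{uj}$. Since each $p_u$ sums to one, for every $\beta$ we have
\[
\sum_jf_j\Big(\sum_u\alpha_up_{uj}\Big)-\tau\le\sum_u\beta_u+\sum_j\Big(-c_j+\sum_up_{uj}(\alpha_us_j-\beta_u)\Big)\le R_i(\alpha,\beta).
\]
This proves the first inequality.

For the second, a \emph{configuration} of cell $j$ consists of a pair $(s_j,c_j)\in\mathcal A_j$ and an endpoint $P_{uj}\in\{\underline P_{ij}(u),\overline P_{ij}(u)\}$ for each $u$. Linear programming duality gives
\[
\min_\beta R_i(\alpha,\beta)=\max\Big\{\sum_j\E\Big[s_j\sum_u\alpha_uP_{uj}-c_j\Big]:\ \sum_j\E P_{uj}=1\text{ for all }u\Big\},
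\]
where one chooses a distribution over configurations for each cell. This program is feasible because the ambiguity sets are nonempty. By~\eqref{eq:tangent}, the value of a solution is at most $\sum_j\E f_j(\sum_u\alpha_uP_{uj})$. If $r=0$ or $\omega=0$, the $P_{uj}$ are deterministic and admissible, and we are done.

Otherwise, take an optimal basic solution. There are $|X|+m$ equality constraints, so at most $|X|+m$ variables are positive. Each cell needs at least one. Hence the set $J$ of cells with a random configuration has size at most $m$. Keep the other cells fixed. For $j\in J$, put $Y_{uj}=P_{uj}-\underline P_{ij}(u)$. Then $\sum_{j\in J}\E Y_{uj}\le\min\{r,m\omega\}$.

Let $b_j=\sum_u\alpha_u\underline P_{ij}(u)$ and $\overline z_j=\sum_u\alpha_uw_{ij}(u)$. Define $\phi_j(z)=f_j(b_j+z)-f_j(b_j)$ on $[0,\overline z_j]$. Since $\overline z_j\le\kappa(b_j+\overline z_j)$, equation~\eqref{eq:curv} gives
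\[
0\le\phi_j''(z)\le\frac1{b_j+z}\le\frac\kappa z\qquad(0<z\le\overline z_j).
\]
Extend $\phi_j$ past $\overline z_j$ with continuous derivative and $\phi_j''(z)=\kappa/z$. If $\overline z_j=0$, take $\phi_j(z)=\kappa z\log z$. Lemma~\ref{lem:round} replaces the $Y_{uj}$ by deterministic values with the same expected totals, at a loss of at most $\Delta$. Together with the fixed cells, these give admissible vectors $p_u$.\qed

\section{Convergence (Theorem~\ref{thm:grid}(ii))}\label{apx:conv}

Define bounded continuous functions by $\mathcal V_K=0$ and
\[
\mathcal V_k(x)=\min_{\alpha\in\mathbb P^m}\Big\{\sum_u\alpha_ug(x,u)+\int q^\alpha(x,x')\big(\log q^\alpha(x,x')+\mathcal V_{k+1}(x')\big)\,\mathrm dx'\Big\}.
\]
Under any controller, the conditional density of $x_{k+1}$ given $x_0,\dots,x_k$ is $q^\alpha(x_k,\cdot)$, where $\alpha$ is the conditional law of the action. By the chain rule, every controller has objective at least $v:=\int q_0(\log q_0+\mathcal V_0)$.

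We claim that $V_k^*(i)\le\mathcal V_k(x)+o(1)$, uniformly over $i$ and $x\in\mathcal X_i$. The $V_k^*$ are bounded uniformly in $N$, because admissible vectors satisfy $N^dp_j\le1+dL/2$. Assume the claim at $k+1$. Take a minimizing $\alpha$ at $x$, and let $p^x$ be the vector of cell masses of $q^\alpha(x,\cdot)$. Every admissible mixture $p$ satisfies $N^d|p_j-p_j^x|\le dL/N$, and $N^dC\to0$. The function $(t,c)\mapsto t\log(t+c)$ is uniformly continuous on bounded subsets of $[0,\infty)^2$. Thus
\[
\Phi^C(p,V^*_{k+1})\le\Phi^0(p^x,V^*_{k+1})+o(1)\le\int q^\alpha(x,\cdot)\big(\log q^\alpha(x,\cdot)+\mathcal V_{k+1}\big)+o(1),
\]
where the last step uses Jensen's inequality on each cell and the induction hypothesis. Uniform continuity of $g$ completes the induction.

The same estimate for $q_0$ gives $\limsup B^*\le v$. Finally, Lemma~\ref{lem:sound} and Theorem~\ref{thm:alg} give
\[
v\le J^\mu+\KL(T^\mu\|U)\le\widehat B+\varepsilon_N\le B^*+o(1).
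\]
This proves both limits and identifies $v$ as the infimum.\qed

\section{Matching lower bound (Theorem~\ref{thm:hard})}\label{apx:hard}

We use the following result of Spielman and Zhang~\cite[Lemma~3.2 of the arXiv version]{SZ}, which builds on~\cite{Gur}. There is a constant $\gamma>0$ such that, for a zero--one matrix $A$ with four ones in each row and at most three in each column, it is NP-hard to distinguish:
\begin{itemize}
\item YES: $A\chi=0$ for some vector $\chi$ with entries $\pm1$;
\item NO: for every such $\chi$, at least a fraction $\gamma$ of the entries of $A\chi$ are nonzero.
\end{itemize}

Delete zero columns. Choose an even $N$, polynomial in the size of $A$, so large that $\nu:=\min\{m-1,N^d\}/64$ is at least four times the number of columns, where $m=\lceil N^a\rceil$. Replace $A$ by a number of disjoint copies that is divisible by four, so that its number $n$ of columns lies in $[\nu/2,\nu]$. Its number $M$ of rows satisfies $n/4\le M\le3n/4$.

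In the YES case, negating the solution on half the copies gives a solution with $\sum_j\chi_j=0$. In the NO case, nonzero entries of $A\chi$ have magnitude at least two, so $\|A\chi\|_2^2\ge\gamma n$ for every signing $\chi$.

\subsection{Capacity vectors}

\begin{lemma}[Average Discrepancy]\label{lem:disc}
In randomized polynomial time one can construct a list of at most $m-1$ rational vectors $v^u\in[0,2]^n$ with the following properties.
\begin{enumerate}
\item[(a)] Each vector has coordinate sum $n$, and the average of the list is the all-ones vector.
\item[(b)] In the YES case, a signing with sum zero is orthogonal to every $v^u$.
\item[(c)] In the NO case, with probability at least $2/3$, every signing $\chi$ satisfies $\operatorname{avg}_u|\langle v^u,\chi\rangle|\ge\gamma'\sqrt n$, where $\gamma'=\sqrt\gamma/600$.
\end{enumerate}
If $a>2d$ and $N$ is sufficiently large, the construction can be made deterministic, with (c) always holding.
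\end{lemma}

\textit{Proof:} A bar over a vector denotes the mean of its entries. For $\epsilon\in\{\pm1\}^M$, put $t=A^\top\epsilon\in[-3,3]^n$ and
\[
v(\epsilon)=\one+\tfrac16(t-\overline t\,\one).
\]
This vector lies in $[0,2]^n$ and has sum $n$. For a signing $\chi$,
\[
Z:=\langle v(\epsilon),\chi\rangle=n\overline\chi+\tfrac16\langle\epsilon,A\chi-4\overline\chi\,\one\rangle.
\]
Thus (a) and (b) hold for any list of sign vectors $\epsilon$ with average zero.

Suppose that the entries of $\epsilon$ are unbiased and four-wise independent. In the NO case,
\[
72\,\E Z^2=72n^2\overline\chi^2+2\|A\chi-4\overline\chi\,\one\|_2^2\ge32M\overline\chi^2+2\|A\chi-4\overline\chi\,\one\|_2^2\ge\|A\chi\|_2^2\ge\gamma n.
\]
Expanding the fourth power gives $\E Z^4\le3(\E Z^2)^2$. The Paley--Zygmund inequality applied to $Z^2$ yields
\begin{equation}\label{eq:PZ}
\Prob\Big(|Z|\ge\tfrac12\sqrt{\gamma n/72}\Big)\ge\tfrac3{16}.
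\end{equation}

Sample $32n$ independent uniform sign vectors, and add their negatives. For a fixed $\chi$, Hoeffding's inequality shows that at least $1/16$ of the sampled vectors satisfy the event in~\eqref{eq:PZ}, except with probability $e^{-n}$. A union bound over $\chi$ leaves failure probability $(2/e)^n<1/3$. On success, the average of $|Z|$ over the list is at least $\frac1{64}\sqrt{\gamma n/72}\ge\gamma'\sqrt n$. The list has length $64n\le m-1$.

If $a>2d$, use instead an explicit four-wise independent sample space of size $O(M^2)$~\cite{ABI}. Its size is $O(N^{2d})\le m-1$ for large $N$, and~\eqref{eq:PZ} gives (c) directly.\qed

The vectors in this list index the \emph{test actions}. All remaining actions, of which there is at least one, are \emph{neutral} and have $v^u=\one$.

\subsection{The continuous system}

For each action let
\[
\mathcal Y_u=\Big\{y\in\mathbb R^n:\ 0\le y\le v^u,\ \sum_jy_j=n/2\Big\}.
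\]
Split the coordinates into four groups of size $n/4$. Each group has capacity at most $n/2$. So for each group there is a point $y\in\mathcal Y_u$ that equals $v^u$ on the group. The point $v^u-y$ also lies in $\mathcal Y_u$ and vanishes on the group. Join these eight points into a closed polygonal path. Let $y^u(x)$ traverse the path once as $x_1$ crosses each grid interval, spending length $1/(8N)$ on each segment. Each coordinate $y_j^u$ is $16N$-Lipschitz and attains both $0$ and $v_j^u$ in every cell.

Choose $n$ cells in the half-cube $\{x_1\ge1/2\}$, and label them $1,\dots,n$. Let $\psi_j$ be the product of symmetric triangular densities on cell $j$. It is bounded by $(2N)^d$ and is $(2N)^{d+1}$-Lipschitz in each coordinate. Set $\omega_0=(2N)^{-d-1}$ and $r_0=\omega_0n/2\le1/2$. Define
\[
q_0(x)=\begin{cases}8(\frac12-x_1)_+,&\ell=0,\\[1mm] \frac12+4(\frac12-x_1)_+,&\ell=1,\end{cases}
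\qquad
q^u(x,x')=(1-r_0)q_0(x')+\omega_0\sum_{j=1}^ny_j^u(x)\psi_j(x').
\]
These are probability densities. The Lipschitz constant in $x_1$ is at most $16N\omega_0(2N)^d=8$. In each coordinate of $x'$, the first term has constant at most $8$ and the second at most $2$, and they vary on different half-cubes. If $\ell=1$, then $q^u\ge1/4$.

Test actions have cost zero, and neutral actions have constant cost $-G/2$, for a number $G\in(0,1)$ chosen below. The system belongs to $\mathcal C_\ell$. Its abstraction is rational and computable in polynomial time. Extending vectors by zero outside the designated cells, we have exactly
\[
\mathbb P_i(u)=(1-r_0)\pi+\omega_0\mathcal Y_u\qquad\text{for every }i.
\]
Thus $F(\alpha):=F_i(\alpha,0)$ does not depend on $i$. With $F^*=\min_\alpha F(\alpha)$,
\begin{equation}\label{eq:Bstar}
B^*=\Phi^C(\pi,0)+KF^*.
\end{equation}

\subsection{Hardness of the value}

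Let $f(z)=z\log(N^d(z+C))$. The designated cells share the lower bound $b=(1-r_0)\pi_j$. It equals $0$ if $\ell=0$, and $(1-r_0)N^{-d}/2$ if $\ell=1$. Put
\[
\kappa_0=\frac{\omega_0}{b+\omega_0},\qquad\Lambda=\kappa_0\omega_0\sqrt n.
\]
By the choice of $n$, we have $\Lambda\ge c_0\,\eta(N,m)N^{-\ell}$ for some $c_0=c_0(d)>0$. Define
\[
D(\rho)=(1-\rho)f(b)+\rho f(b+\omega_0)-f(b+\rho\omega_0)\qquad(\rho\ge0).
\]
This function is concave, and $D(0)=D(1)=0$. With $c_1=1/(2+2^{d+1}dL)$,
\begin{equation}\label{eq:D}
c_1\kappa_0\omega_0\,\rho(1-\rho)\le D(\rho)\le\kappa_0\omega_0\,\rho\log(1/\rho)\qquad(0\le\rho\le1).
\end{equation}
Indeed, \eqref{eq:curv} and $C\le2^ddL\omega_0$ give $2c_1\kappa_0\omega_0\le-D''(\rho)\le\kappa_0\omega_0/\rho$ on $(0,1)$, and all three functions in~\eqref{eq:D} vanish at both endpoints. Set $c_2=c_1\gamma'/8$, and choose a rational $G\in[c_2\Lambda,2c_2\Lambda]$.

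Let $\theta(\alpha)$ be the total weight of the test actions. For $y^u\in\mathcal Y_u$, the mixture $\rho=\sum_u\alpha_uy^u$ has sum $n/2$. Hence
\begin{equation}\label{eq:FD}
F(\alpha)=F_0-(1-\theta(\alpha))\frac G2-\min_{y^u\in\mathcal Y_u}\sum_{j=1}^nD(\rho_j),
\end{equation}
where $F_0=\frac n2\big(f(b)+f(b+\omega_0)\big)+\sum_{j\notin\{1,\dots,n\}}f((1-r_0)\pi_j)$.

\emph{The YES case.} Take $\chi$ from Lemma~\ref{lem:disc}(b). The vector $y_j^u=v_j^u\one\{\chi_j=1\}$ lies in $\mathcal Y_u$ for every action. For any $\alpha$, the mixture is supported on $n/2$ cells and has mean one there. Jensen's inequality gives $\sum_jD(\rho_j)\le0$. For a single neutral action, all $\rho_j\in[0,1]$, so the minimum in~\eqref{eq:FD} is zero. Therefore
\begin{equation}\label{eq:yes}
F^*=F_0-G/2,\qquad F(\alpha)-F^*\ge\theta(\alpha)\,G/2.
\end{equation}

\emph{The NO case.} Assume that Lemma~\ref{lem:disc}(c) holds. Let $\alpha$ be uniform on the test actions, and take any $y^u\in\mathcal Y_u$. By property (a), all $\rho_j\in[0,1]$. Put $\chi_j=1$ if $\rho_j\ge1/2$, and $\chi_j=-1$ otherwise. Since $v^u$ sums to $n$ and $y^u$ to $n/2$,
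\[
\tfrac12\langle v^u,\chi\rangle=\sum_{\chi_j=1}(v_j^u-y_j^u)-\sum_{\chi_j=-1}y_j^u.
\]
All summands are nonnegative. Taking absolute values and averaging over test actions gives
\[
\tfrac12\gamma'\sqrt n\le\sum_j\min\{\rho_j,1-\rho_j\}\le2\sum_j\rho_j(1-\rho_j).
\]
By~\eqref{eq:D}, $\sum_jD(\rho_j)\ge c_1\gamma'\Lambda/4\ge G$. Thus
\begin{equation}\label{eq:no}
F^*\le F_0-G.
\end{equation}

Equations~\eqref{eq:Bstar}, \eqref{eq:yes} and~\eqref{eq:no} separate the two cases by $KG/2$. The numbers $F_0$ and $\Phi^C(\pi,0)$ can be evaluated to any inverse-polynomial precision in polynomial time. An algorithm for task (i) with $c\le c_0c_2/8$ has error at most $KG/8$, and so distinguishes the cases.

\subsection{Hardness of the policy}

We first show that a small weight on the test actions cannot produce the entropy gain of the NO case.

\begin{lemma}[Small Test Weight]\label{lem:small}
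For every $\alpha$, we have $F(\alpha)\ge F_0-G/2-20\,\theta(\alpha)^{3/4}\Lambda$.
\end{lemma}

\textit{Proof:} Order the designated cells uniformly at random. Let every action fill its capacities in this order until the total is $n/2$. Let $\rho_{(t)}$ be the mixture's entry at position $t$. Each action has expected capacity one at each position, so $\E\rho_{(t)}\in[0,1]$. Neutral actions fill exactly the first $n/2$ positions.

For a test action, let $\Sigma_t$ be the sum of its first $t$ capacities. These are sampled without replacement from numbers in $[0,2]$, so $\E\Sigma_t=t$ and $\operatorname{Var}\Sigma_t\le n$. At a position $t\le n/2$, capacity remains unused only if $\Sigma_t>n/2$. At a position $t>n/2$, capacity is used only if $\Sigma_{t-1}<n/2$. Put $s_t=n/2-t$ in the first case and $s_t=t-1-n/2$ in the second. Chebyshev's inequality gives
\[
\big|\E\rho_{(t)}-\one\{t\le n/2\}\big|\le\theta(\alpha)\min\{1,2n/s_t^2\},
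\]
where the minimum is one if $s_t=0$. Each value of $s_t$ occurs twice.

On $[0,1]$ we have $\rho\log(1/\rho)\le2\min\{\rho,1-\rho\}^{3/4}$. Concavity of $D$ and~\eqref{eq:D} now give
\[
\E\sum_tD(\rho_{(t)})\le\sum_tD(\E\rho_{(t)})\le4\kappa_0\omega_0\,\theta(\alpha)^{3/4}\sum_{s\ge0}\min\{1,2n/s^2\}^{3/4}.
\]
Comparison with an integral bounds the last sum by $1+3\sqrt{2n}\le5\sqrt n$. Some ordering does at least as well as the expectation, and~\eqref{eq:FD} finishes the proof.\qed

Suppose that $\mu$ solves task (ii). Then $B(\mu)-B^*\le Kc'G$, where $c'=c/(c_0c_2)$. Compute the average action distribution
\[
\overline\alpha=\frac1K\sum_{k=0}^{K-1}\sum_i\pi_i\,\mu_k(i).
\]
Let the adversary choose, at each $(k,i)$, a maximizer in the definition of $F(\mu_k(i))$. The resulting chain satisfies $\Prob(i_k=i)\ge(1-r_0)\pi_i\ge\pi_i/2$ at every time. Since $F-F^*$ is nonnegative and convex,
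\[
B(\mu)-B^*\ge\sum_{k=0}^{K-1}\E\big[F(\mu_k(i_k))-F^*\big]\ge\frac K2\big(F(\overline\alpha)-F^*\big).
\]
Hence $F(\overline\alpha)-F^*\le2c'G$.

Put $\theta_0=(c_2/80)^{4/3}<1$, and fix $c=c_0c_2\theta_0/8$, so that $c'=\theta_0/8$. This constant depends only on $d$ and $L$, and it also meets the requirement for task (i). In the YES case, \eqref{eq:yes} gives $\theta(\overline\alpha)\le4c'=\theta_0/2$. In the NO case, Lemma~\ref{lem:small} and~\eqref{eq:no} give
\[
20\,\theta(\overline\alpha)^{3/4}\Lambda\ge G/2-2c'G\ge G/4\ge c_2\Lambda/4,
\]
so $\theta(\overline\alpha)\ge\theta_0$. The policy therefore distinguishes the cases.

Either task thus decides an NP-hard promise problem with error probability at most $1/3$, and $\mathrm{NP}\subseteq\mathrm{BPP}$ follows. The only randomness in the reduction is in Lemma~\ref{lem:disc}. For $a>2d$ that construction is deterministic, and $\mathrm P=\mathrm{NP}$ follows.\qed

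\end{document}
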